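# Uniqueness in a Vaccination Game with Reopening and Free Riding, and the Noise It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A city that ties reopening to vaccination coverage gives its residents a reason to coordinate, while herd protection gives them a reason to free ride. Liu and Zhu obtained a uniqueness condition for this game from an indifference equation in which the second effect is absent. We keep both effects, assuming that vaccination pays exactly when the city reopens. We extend their condition for a unique switching equilibrium to gains that have a sensitivity $L$ to coverage. If the classes share a benefit that decreases in total coverage, their original condition suffices for every $L$. We then consider all strategies, for bounded parameters and with slack in their condition. The equilibrium is unique if the standard deviation of private noise exceeds a constant times $L^{2-\varepsilon}$. The exponent 2 is sharp. Under nondegenerate free riding, with $L$ small or a shared benefit, noise below a constant times $L^{2+\varepsilon}$ produces equilibria with any prescribed odd number of cutoffs. We also characterize the switching equilibria at which every reopening is disease-free.

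## I. Introduction

An authority that announces a vaccination target for reopening needs to predict how the population will respond. Reopening raises exposure, so a resident who expects the target to be met has more reason to vaccinate. Within either regime, however, each additional vaccination makes everyone safer and weakens that reason.

The EPROACH game of Liu and Zhu [1] contains both effects. The target has prior standard deviation $1/\sigma$, and a mass $m_j$ of players observes it with noise of standard deviation $1/\sigma_j$. Their central result [1, Prop. 3] gives a unique equilibrium in switching strategies when

$$\kappa:=\frac{\sigma^2}{\sqrt{2\pi}}\sum_j\frac{m_j}{\sigma_j}\le 1. \tag{1}$$

Two difficulties remain. First, the proof in [1] equates the probability of reopening with the vaccination cost. This treats the gain from vaccination as constant within each regime, whereas the epidemic makes it depend on coverage. Second, once that dependence is restored, the game is not supermodular, and the usual argument against non-switching equilibria is lost.

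We address these difficulties in three parts, assuming throughout that the gain is positive after reopening and negative under restriction. Let $L$ be its relative sensitivity to coverage, and let $\tau=\min_j\sigma_j$.

The first part concerns switching equilibria. Proposition 3 gives an explicit uniqueness condition that reduces to (1) at $L=0$. It also shows that (1) alone suffices under arbitrarily strong free riding if the classes share a benefit that decreases in total coverage.

The second part concerns all equilibria, for games with bounded parameters. If (1) holds with slack, the equilibrium is unique when $\tau L^{2-\varepsilon}$ is small (Proposition 4). Under nondegenerate free riding, with $L$ small or a shared benefit, it is not unique when $\tau L^{2+\varepsilon}$ is large (Proposition 5). Both results allow several degrees and several information types.

The third part applies these results to safe reopening.

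Section II reviews earlier work and Section III states the model. Section IV contains the first two parts and Section V the third. Section VI works out an example.

## II. Related Work

The epidemic is the degree-based SIS model of [2], and its stability threshold follows from [3]. Free riding in vaccination games is studied in [4].

Global games originate in [5], and [6] treats general strategic complementarities. For one information type and constant gains, (1) is the condition of [7], [8]. Morris and Shin [9] weaken complementarity to single crossing in a symmetric game. They obtain a unique switching equilibrium and note that their argument leaves non-monotone equilibria open. Goldstein and Pauzner [10] exclude such equilibria in a bank-run game with uniform noise.

Karp, Lee and Mason [11] find non-monotone behavior when congestion is sufficiently strong, and [12] studies crowding out. The papers [13], [14] treat substitutes among finitely many players. Recently, [15] studies limit uniqueness in two-player supermodular games, and [16] obtains several cutoff equilibria from a hidden defense decision. To our knowledge, these works do not determine how much noise uniqueness requires for a given strength of free riding.

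Several of our tools are borrowed. Monotone best responses under single crossing appear in [9], [17], contraction arguments for global games in [18], and the comparison of extreme switching points in [10]. The degree argument is standard [19]. Our construction of equilibria follows the idea of reducing a spatial pattern to the positions of weakly interacting fronts [20], and its mechanism resembles lateral inhibition in neural fields [21].

## III. Formulation

We use the model of [1]. A *class* $j\in\mathcal J$ is a pair consisting of a degree $d_j$ and an information type. There are finitely many classes, with masses $m_j>0$ summing to one. Put $\|v\|=\sum_jm_j|v_j|$ and $\bar d=\sum_jm_jd_j$. The standard normal density and distribution function are $\phi$ and $\Phi$.

The target is $\theta\sim\mathcal N(\mu,\sigma^{-2})$ with $\mu\in(0,1)$. Given $\theta$, players of class $j$ receive independent signals $x\sim\mathcal N(\theta,\sigma_j^{-2})$. Their posterior has mean $(\sigma^2\mu+\sigma_j^2x)/\rho_j^2$ and variance $\rho_j^{-2}$, where $\rho_j^2=\sigma^2+\sigma_j^2$.

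A strategy is a measurable vaccination probability $\chi_j(x)$. It produces the coverages $a_j(\theta)=\mathbb E[\chi_j(x)\mid\theta]$ and $A=\sum_jm_ja_j$. The regime is $s=+$ (reopened) on $S=\{\theta:A(\theta)\ge\theta\}$ and $s=-$ elsewhere.

Let $\alpha^+=1$ and $\alpha^-=\alpha\in(0,1)$. Given $a$ and $s$, the infection probabilities of unvaccinated and vaccinated players solve

$$\dot I_j^0=-\gamma I_j^0+f_j(1-I_j^0),\qquad \dot I_j^1=-\gamma I_j^1+\beta f_j(1-I_j^1), \tag{2}$$

$$f_j=\alpha^s\lambda d_j\Theta,\qquad \Theta=\bar d^{-1}\sum_im_id_i\big((1-a_i)I_i^0+a_iI_i^1\big).$$

Here $\gamma,\lambda,\beta\in(0,1)$, and both probabilities start from a value $\iota_j\in(0,1)$ that depends only on the degree. With morbidity weight $r>0$ and cost $c$, the gain from vaccinating is

$$\pi_j^s(a)=r\big(I_j^0(T)-I_j^1(T)\big)-c. \tag{3}$$

The reopening bonus of [1] is paid under both actions and cancels.

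In an *equilibrium*, $\chi_j=1$ where the posterior expected gain is positive and $\chi_j=0$ where it is negative. We identify strategies that agree almost everywhere. An equilibrium is *switching* if each class vaccinates exactly below a cutoff.

Propositions 2–5 hold for any $C^2$ gains on $[0,1]^{\mathcal J}$ that satisfy our standing assumption

$$\pi_j^+(a)>0>\pi_j^-(a)\quad\text{for all } j,a. \tag{4}$$

This assumption supplies the dominance regions invoked in [1]. With $\partial_i=\partial/\partial a_i$, define

$$L=\max_{s,i,j,a}\frac{|\partial_i\pi_j^s(a)|}{m_i|\pi_j^s(a)|}.$$

Thus $\log|\pi_j^s|$ is $L$-Lipschitz for $\|\cdot\|$. The indifference equation in [1] corresponds to $\pi^+=1-c$ and $\pi^-=-c$, for which $L=0$.

The gains are *aggregative* if $\pi_j^s(a)=B^s(A)-c_j$ with $(B^\pm)'<0$. For $\Lambda>1$, a game is *$\Lambda$-bounded* if

$$m_j\ge\Lambda^{-1},\qquad \Lambda^{-1}\le|\pi_j^s|\le\Lambda,\qquad \sigma,L\le\Lambda,\qquad \Lambda^{-1}\le\tau\le\sigma_j\le\Lambda\tau .$$

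There is no upper bound on $\tau=\min_j\sigma_j$.

## IV. Equilibrium Analysis

We first examine the incentives of one player. We then study switching equilibria, and finally all equilibria.

### A. Incentive Analysis

The epidemic creates strict free riding whenever a player's cumulative force of infection is at most one.

**Proposition 1.** *For the gains (3), if $\int_0^Tf_j\,dt\le1$ at $(a,s)$, then $\partial_i\pi_j^s(a)<0$ for every $i$.*

*Proof.* The difference $\Delta_j=I_j^0-I_j^1$ solves

$$\dot\Delta_j=-(\gamma+f_j)\Delta_j+(1-\beta)f_j(1-I_j^1), \tag{5}$$

so it is positive for $t>0$. The derivatives of the infection probabilities in $a_i$ solve a cooperative linear system with zero initial data, forced by positive multiples of $-\Delta_i$. They are therefore nonpositive, and $\partial_if_j<0$ for $t>0$. Variation of constants gives

$$\partial_i\Delta_j(T)=\int_0^Te^{-\gamma(T-t)}\Big[(1-I_j^0)e^{-\int_t^Tf_j}-\beta(1-I_j^1)e^{-\beta\int_t^Tf_j}\Big]\partial_if_j\,dt .$$

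By (2), $\frac{d}{dt}\log\frac{1-I_j^0}{1-I_j^1}\ge-(1-\beta)f_j$. Hence the ratio of the first bracketed term to the second is at least $e^{\beta-1}/\beta>1$. ∎

In particular, suppose all players have the same degree, as in the experiments of [1], and the integral bound holds for all $(a,s)$. Then the gains (3) are aggregative.

Next consider a class-$j$ player with signal $\vartheta+z_j/\sigma_j$. Suppose she believes that the city reopens exactly when $\theta\le\vartheta$, and that coverage is $b(\theta-\vartheta)$ for a measurable curve $b:\mathbb R\to[0,1]^{\mathcal J}$. For her, $\rho_j(\theta-\vartheta)\sim\mathcal N(-q,1)$, where

$$q=\big(\sigma^2(\vartheta-\mu)-\sigma_jz_j\big)/\rho_j .$$

Her expected gain is $P^+-P^-$, where

$$P^\pm(q,b)=\int_{\mp u>0}\big|\pi_j^\pm(b(u/\rho_j))\big|\,\phi(u+q)\,du .$$

**Proposition 2.** *The function $h=\log(P^+/P^-)$ satisfies $\partial_qh\ge4e^{-L}/\sqrt{2\pi}$. Its unique zero $Q_j(b)$ is bounded in terms of the extreme values of $|\pi_j^\pm|$, and*

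$$|Q_j(b)-Q_j(\tilde b)|\le\tfrac12\sqrt{2\pi}\,Le^L\sup_t\|b(t)-\tilde b(t)\|. \tag{6}$$

*In a $\Lambda$-bounded game we also have, with $C=C(\Lambda)$,*

$$|Q_j(b)-Q_j(\tilde b)|\le CL\int\|(b-\tilde b)(u/\rho_j)\|\,\phi(u+Q_j(b))\,du. \tag{7}$$

*Proof.* Differentiation shows that $\partial_qh$ is the sum of the means of $|u|$ under the two normalized integrands. Each weight $|\pi_j^\pm|$ varies by a factor of at most $e^L$. Comparison with constant weights gives

$$\partial_qh\ge e^{-L}\frac{\phi(q)}{\Phi(q)(1-\Phi(q))}.$$

The Gaussian measure of a square is at least that of its inscribed disc, so $(2\Phi(q)-1)^2\ge1-e^{-q^2/2}$. Equivalently, $4\Phi(q)(1-\Phi(q))\le e^{-q^2/2}$. This proves the derivative bound. The zero is bounded because $h-\log(\Phi/(1-\Phi))$ is bounded.

Replacing $b$ by $\tilde b$ changes each $\log P^\pm$ by at most $L\sup\|b-\tilde b\|$, which gives (6). For (7), take $q=Q_j(b)$. There $P^\pm\ge1/C$ for both curves, and the replacement changes $P^\pm$ by at most $\Lambda L$ times the integral in (7). ∎

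The player therefore vaccinates for $z_j<Z_j(\vartheta,b)$ and abstains for $z_j>Z_j(\vartheta,b)$, where

$$Z_j(\vartheta,b)=\big(\sigma^2(\vartheta-\mu)-\rho_jQ_j(b)\big)/\sigma_j. \tag{8}$$

### B. Switching Equilibria

For $z\in\mathbb R^{\mathcal J}$ put $\vartheta(z)=\sum_jm_j\Phi(z_j)$ and $b_j^z(t)=\Phi(z_j-\sigma_jt)$. Under a switching profile, $A$ decreases and has one fixed point. Its cutoffs can therefore be written as $\vartheta(z)+z_j/\sigma_j$ for exactly one $z$. Switching equilibria are the fixed points of

$$\mathcal T(z)=Z(\vartheta(z),b^z).$$

**Proposition 3.** *A switching equilibrium exists. It is unique if either of the following holds:*

*(a)* $\displaystyle \kappa+\tfrac12Le^L\sum_jm_j\sqrt{1+\sigma^2/\sigma_j^2}\le1$;

*(b) $\kappa\le1$ and the gains are aggregative.*

*Proof.* The map $\mathcal T$ is continuous and bounded, so Brouwer's theorem gives existence.

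(a) For $z\ne\tilde z$ we have

$$|\vartheta(z)-\vartheta(\tilde z)|<\frac{\|z-\tilde z\|}{\sqrt{2\pi}},\qquad \sup_t\|b^z(t)-b^{\tilde z}(t)\|\le\frac{\|z-\tilde z\|}{\sqrt{2\pi}} .$$

By (6) and (8), $\|\mathcal Tz-\mathcal T\tilde z\|<\|z-\tilde z\|$, so there is only one fixed point.

(b) Use the coordinates $y_j=z_j/\sigma_j$. Let $s(t)=+$ for $t\le0$ and $s(t)=-$ otherwise. Set

$$\psi_j(t)=m_j\sigma_j\phi(\sigma_j(y_j-t)),\qquad p(t)=e^{-\sigma^2(\vartheta(z)-\mu)t-\sigma^2t^2/2},\qquad g_j(t)=\pi_j^{s(t)}(b^z(t)).$$

Then $H_j(y)=\int g_j\psi_jp\,dt$ is a positive multiple of the expected gain at the cutoff. It has the sign of $\mathcal T_j(z)-z_j$. Thus $-H$ points outward on the boundary of every large cube and has Brouwer degree one there. If all zeros are nondegenerate, the degree is the sum of the signs of their Jacobian determinants [19]. It suffices to prove that the Jacobian determinant of $-H$ is positive at every zero.

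At a zero, define

$$D_j=-\int tg_j\psi_jp\,dt,\qquad M_{ij}=\int\big|(B^{s(t)})'(\|b^z(t)\|)\big|\,\psi_i\psi_jp\,dt,\qquad G=\operatorname{diag}(\sigma_j^2D_j)+M .$$

By (4), $D_j>0$. The Gram matrix $M$ is positive semidefinite and has positive entries. We have

$$\partial_{y_i}\|b^z(t)\|=\psi_i(t),\qquad \partial_{y_j}\psi_j=\sigma_j^2(t-y_j)\psi_j,\qquad \partial_{y_i}p=-\sigma^2t\,\psi_i(0)\,p .$$

Hence the Jacobian of $-H$ is $G-\sigma^2D\psi(0)^\top$. Its determinant is $(1-k)\det G$, where

$$k=\sigma^2\psi(0)^\top G^{-1}D .$$

Let $J=B^+(\vartheta(z))-B^-(\vartheta(z))>0$ be the downward jump of $g_j$ at zero. Away from zero, $g_j'=|(B^{s(t)})'|\sum_i\psi_i$. Also, $(\psi_jp)'=(\text{const}-\rho_j^2t)\psi_jp$. Integrating $\int g_j(\psi_jp)'$ by parts and using $H_j=0$ gives

$$J\psi_j(0)=\rho_j^2D_j+(M\mathbf 1)_j,\qquad\text{that is,}\qquad J\psi(0)=G\mathbf 1+\sigma^2D. \tag{9}$$

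Since $G\succeq\operatorname{diag}(\sigma_j^2D_j)$, it follows that

$$0<J\psi(0)^\top G^{-1}D=\sum_jD_j+\sigma^2D^\top G^{-1}D\le\sum_j\frac{\rho_j^2D_j}{\sigma_j^2}<J\sum_j\frac{\psi_j(0)}{\sigma_j^2}.$$

Therefore $0<k<\sigma^2\sum_jm_j\phi(z_j)/\sigma_j\le\kappa\le1$, and the determinant is positive. ∎

Part (a) with $L=0$ is the result of [1]. The bound 1 on $\kappa$ cannot be raised. For the constant gains of [1] with $c=\mu=1/2$, the thresholds solve $\vartheta=\sum_jm_j\Phi(\sigma^2(\vartheta-\frac12)/\sigma_j)$. The right side has slope $\kappa$ at the solution $1/2$, so there are at least three solutions when $\kappa>1$.

When the switching equilibrium is unique, we denote it by $z^*$ and put $\theta^*=\vartheta(z^*)$.

### C. Uniqueness Among All Strategies

Non-monotone behavior affects a marginal player in two ways. It makes reopening more likely, and it changes her gain within each regime. We show that if the first effect has size $\eta$, the second is at most about $L\sqrt\eta$. Their net effect can then work against her by only about $L^2$.

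**Proposition 4.** *(i) If $\sum_jm_j\sigma_j\le\sqrt{2\pi}$, every equilibrium is switching.*

*Now fix $\Lambda>1$ and $\varepsilon\in(0,1)$. There are $\delta_0,C>0$ such that the following hold in every $\Lambda$-bounded game with $\kappa\le1-1/\Lambda$.*

*(ii) If $\tau L^{2-\varepsilon}\le\delta_0$, the game has exactly one equilibrium.*

*(iii) If $\tau\ge C$ and $L\le1/C$, the switching equilibrium is unique. In every equilibrium, all solutions of $A(\theta)=\theta$ lie within $CL^{2-\varepsilon}$ of $\theta^*$, and $A\ge\theta^*-CL^{2-\varepsilon}$ on $S$.*

*Proof.* **Step 1: extreme thresholds.** Fix an equilibrium. As a sum of Gaussian convolutions, $A$ is real analytic with values in $[0,1]$. Its fixed points therefore form a nonempty finite subset of $[0,1]$. Let $\theta_-$ and $\theta_+$ be the smallest and the largest. Then $(-\infty,\theta_-]\subset S\subset(-\infty,\theta_+]$. Put

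$$z^\pm=Z\big(\theta_\pm,a(\theta_\pm+\cdot)\big),\qquad x_j^\pm=\theta_\pm+z_j^\pm/\sigma_j .$$

With coverage held fixed, enlarging the reopening set raises the gain, by (4). Hence $\chi_j=1$ below $x_j^-$ and $\chi_j=0$ above $x_j^+$. If $\theta_-=\theta_+$, the equilibrium is switching. Moreover,

$$a_j'(\theta)=\sigma_j\int\chi_j(\theta+u/\sigma_j)\,u\phi(u)\,du<\frac{\sigma_j}{\sqrt{2\pi}}. \tag{10}$$

Under the hypothesis of (i), this gives $A'<1$ and so $\theta_-=\theta_+$.

For (ii) and (iii), constants depend only on $\Lambda$ and $\varepsilon$ and may change from line to line. Both hypotheses let us take $L$ as small as needed, so Proposition 3(a) applies. Let $p_0=(1-\varepsilon)/(2-\varepsilon)<1/2$, and choose $\tau_0$ with $p_0(1+\Lambda^2/\tau_0^2)<1/2$. Set $p=p_0$ if $\tau\ge\tau_0$, and $p=0$ otherwise.

**Step 2: the effect of excess vaccination.** Write $z=z^-$ and $b=a(\theta_-+\cdot)$. Then $|z_j|\le C$ and $b\ge b^z$. Define

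$$\eta=\|b(0)-b^z(0)\|=\theta_--\vartheta(z),\qquad E_j=\int\|(b-b^z)(u/\rho_j)\|\,\phi(u+Q_j(b))\,du .$$

We claim that

$$E_j\le C\eta^p. \tag{11}$$

With the convention $\eta^0=1$, this is trivial for $p=0$. Assume $\tau\ge\tau_0$.

Rescale signals and states by $v=\tau(x-\theta_-)$ and $t=\tau(\theta-\theta_-)$. The cutoffs $x_i^-$ become bounded numbers $v_i$. Let $\tilde\chi_i=\chi_i\mathbf 1_{\{v>v_i\}}$. Then

$$\eta=\sum_im_i\,\mathbb E\tilde\chi_i(V_i),\qquad E_j=\sum_im_i\,\mathbb E\tilde\chi_i(V_{ij}).$$

Here $V_i\sim\mathcal N(0,\tau^2/\sigma_i^2)$, while $V_{ij}$ is normal with bounded mean and variance $\tau^2/\rho_j^2+\tau^2/\sigma_i^2\in[1/C,2]$.

Take a large constant $R$. On $[v_i,R]$ the density of $V_{ij}$ is at most $C$ times that of $V_i$. Let $\ell$ be the least signal $v\ge R$ at which some class has nonnegative expected gain. If there is none, then $E_j\le C\eta$ and (11) holds. Otherwise

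$$E_j\le C\eta+e^{-(\ell-C)^2/4}. \tag{12}$$

A class with nonnegative gain at $\ell$ assigns probability at least $1/(1+\Lambda^2)$ to $S$. Its posterior for $t$ has variance in $[1/C,1]$ and mean in $[\ell/C-C,\ell+C]$, with constants independent of $R$. Discard a posterior tail of mass $1/(2+2\Lambda^2)$ and take $R$ large. It follows that, in the variable $t$, the set $S\cap(0,\ell+C]$ has Lebesgue measure at least $1/C$.

Now take a class $i$ with $\sigma_i=\tau$. At each signal in $[v_i,v_i+1]$, it assigns to $S\cap\{t>0\}$ a probability of at least

$$\zeta=C^{-1}\exp\big(-\tfrac12(1+\sigma^2/\tau^2)(\ell+C)^2\big).$$

Its expected gain computed with the reopening set $\{t\le0\}$ vanishes at $v_i$ and is $C$-Lipschitz in $v$. Its true expected gain is larger by at least $2\zeta/\Lambda$. So it vaccinates on $(v_i,v_i+\zeta/C)$, and $\eta\ge\zeta/C$. By the choice of $\tau_0$, $e^{-(\ell-C)^2/4}\le C\zeta^p$. Together with (12), this proves (11).

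**Step 3: locating the thresholds.** Subtract $z^*=Z(\theta^*,b^{z^*})$ from $z=Z(\theta_-,b)$. Apply (7) and (11) to the pair $b,b^z$, and (6) to the pair $b^z,b^{z^*}$. This gives

$$\|z-z^*\|\le\sqrt{2\pi}\,\kappa\,|\theta_--\theta^*|+CL\|z-z^*\|+CL\eta^p .$$

For small $L$ we absorb the middle term and obtain

$$|\theta_--\eta-\theta^*|=|\vartheta(z)-\vartheta(z^*)|\le\Big(1-\frac1{2\Lambda}\Big)|\theta_--\theta^*|+CL\eta^p. \tag{13}$$

If $\theta_-<\theta^*$, then

$$\theta^*-\theta_-\le2\Lambda(CL\eta^p-\eta)\le CL^{1/(1-p)} .$$

Next exchange the two actions and the two regimes. That is, replace $(\theta,x,\mu,a)$ by $(1-\theta,1-x,1-\mu,\mathbf 1-a)$ and use the gains $-\pi_j^\mp(\mathbf 1-a)$. This preserves the hypotheses, and the finitely many ties $A(\theta)=\theta$ do not affect expected gains. We obtain the same upper bound for $\theta_+-\theta^*$. Since $\theta_-\le\theta_+$,

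$$|\theta_\pm-\theta^*|\le CL^{1/(1-p)}. \tag{14}$$

Substitution in (13) gives $\eta\le CL^{1/(1-p)}$. For $\theta\le\theta_-$ we have $A(\theta)\ge\vartheta(z)=\theta_--\eta$. At larger points of $S$ we have $A(\theta)\ge\theta>\theta_-$. As $1/(1-p_0)=2-\varepsilon$, this proves (iii).

**Step 4: closing the interval.** Under (ii), inequality (14) shows that $\omega=\tau(\theta_+-\theta_-)+L$ tends to zero with $\delta_0$. When $p=0$, this uses $\tau<\tau_0$. By (6) and (8), $\sigma_j(x_j^+-x_j^-)\le C\omega$. For $\theta\in[\theta_-,\theta_+]$, the integral in (10) now gives

$$a_j'(\theta)/\sigma_j\le-\phi\big(\sigma_j(x_j^--\theta)\big)+C\omega .$$

The argument of $\phi$ is bounded, so the right side is negative for small $\delta_0$. Thus $A$ decreases between its extreme fixed points, which forces $\theta_-=\theta_+$. Step 1 and Proposition 3(a) complete the proof. ∎

### D. Sharpness of the Exponent

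We call free riding *nondegenerate* with constant $\Lambda_1$ if $L>0$ and, for all indices,

$$\partial_i\pi_j^-(\mathbf 0)\le-L/\Lambda_1,\qquad \partial_i\pi_j^+(\mathbf 1)\le-L/\Lambda_1,\qquad |\partial_i\partial_l\pi_j^s|\le\Lambda_1L. \tag{15}$$

Section VI verifies this for the epidemic gains over short horizons.

Call a boundary point of $S$ a *front*. Two fronts that are $\ell$ noise units apart interact through reopening with strength about $e^{-\ell^2/2}$. They interact through free riding with strength about $Le^{-\ell^2/4}$, because two independent noises are involved. The second effect has the longer range and can hold the fronts apart.

**Proposition 5.** *For each $\Lambda$ there is $L_0>0$ with the following property. Given $\Lambda_1,\varepsilon>0$ and an odd $N\ge3$, there is $C_0$ such that a $\Lambda$-bounded game has an equilibrium with exactly $N$ cutoffs in every class, provided that*

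- *(15) holds,*
- *$L\le L_0$ or the gains are aggregative, and*
- *$\tau L^{2+\varepsilon}\ge C_0$.*

*Proof.* **Step 1: an isolated front.** Put $\nu_j=\sigma_j/\tau\in[1,\Lambda]$ and

$$H_j^\circ(z)=\int\pi_j^{s(t)}\big(\Phi(z-\nu t)\big)\,\nu_j\phi(z_j-\nu_jt)\,dt,$$

where $\Phi$ acts on each coordinate. This is the expected gain at the cutoff for the parameters $\sigma=0$ and $\sigma_j=\nu_j$. Proposition 2 and the existence argument of Proposition 3 remain valid for these values. So $H^\circ$ has a zero $z^\circ$ with $|z_j^\circ|\le C$.

Let $\theta^\circ=\vartheta(z^\circ)$, and let $\Gamma$ be the Jacobian of $-H^\circ$ at $z^\circ$. We claim that $\Gamma^{-1}$ is bounded and that

$$w^\top:=\nabla\vartheta(z^\circ)^\top\Gamma^{-1}\quad\text{has entries in }[1/C,C].$$

Indeed, $\Gamma$ differs by $O(L)$ from the diagonal matrix with entries

$$\nu_j^2\int\big|t\,\pi_j^{s(t)}(\Phi(z^\circ-\nu t))\big|\,\phi(z_j^\circ-\nu_jt)\,dt\in[1/C,C].$$

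This proves the claim for $L\le L_0(\Lambda)$. For aggregative gains, $\Gamma=\operatorname{diag}(m)^{-1}G\operatorname{diag}(\nu)^{-1}$, and the least eigenvalue of $G$ is at least $1/C$. Identity (9) with $\sigma=0$ then gives $w_j=m_j/J$.

From now on, constants may depend on $\Lambda,\Lambda_1,\varepsilon,N$. The symbol $o(\cdot)$ refers to $\tau L^{2+\varepsilon}\to\infty$, uniformly over the games and the candidate profiles below. Set

$$\ell_*=2\sqrt{\log(\tau L)},\qquad \delta=\ell_*/\tau .$$

We have $\tau\to\infty$ and $\tau^{(1+\varepsilon)/(2+\varepsilon)}\le\tau L\le\Lambda\tau$. Consequently,

$$1/\tau=o(\delta),\qquad \delta\ell_*=o(1),\qquad e^{-\ell_*^2/2+C\ell_*}=o(1/\tau). \tag{16}$$

**Step 2: candidate profiles.** Take unknowns $y,\xi_1,\dots,\xi_{N-1}\in\mathbb R$ and $\zeta_1,\dots,\zeta_N\in\mathbb R^{\mathcal J}$, and set $\xi_0=\xi_N=0$. Consider the linear system

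$$\zeta_n=0,\qquad y+n-1=(-1)^n(\xi_n-\xi_{n-1})+w^\top\zeta_n\qquad(1\le n\le N). \tag{17}$$

It is solved by $y=-(N-1)/2$, with $\xi_n=n/2$ for even $n$ and $\xi_n=(N-n)/2$ for odd $n$. The homogeneous system gives $\xi_n-\xi_{n-1}=(-1)^ny$. Since $N$ is odd, summation yields $y=0$ and then $\xi=0$. So (17) has a uniformly bounded inverse. Let the unknowns range over the closed cube of radius $1/2$ about its solution. There $\xi_1,\dots,\xi_{N-1}\ge1/2$.

With $\varsigma_{ij}^2=\nu_i^{-2}+\nu_j^{-2}$ and $z_{ij}=z_i^\circ/\nu_i+z_j^\circ/\nu_j$, define

$$F_j^-(\ell)=\sum_i|\partial_i\pi_j^-(\mathbf 0)|\,\Phi\Big(\frac{z_{ij}-\ell}{\varsigma_{ij}}\Big),\qquad F_j^+(\ell)=\sum_i|\partial_i\pi_j^+(\mathbf 1)|\,\Phi\Big(\frac{-z_{ij}-\ell}{\varsigma_{ij}}\Big).$$

The functions $w^\top F^\pm$ are continuous and strictly decreasing. Since $\max\varsigma_{ij}^2=2$, condition (15) gives

$$\log\big(w^\top F^\pm(\ell)/L\big)=-\ell^2/4+O(\ell)\qquad(\ell\ge1).$$

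Let $s_n=-$ for odd $n$ and $s_n=+$ for even $n$. For $1\le n<N$, define the gap $\ell_n$ by $w^\top F^{s_n}(\ell_n)=\delta\xi_n$. Because $\delta/L=\ell_*e^{-\ell_*^2/4}$, we have $\ell_n=\ell_*+O(1)$.

Put $\varphi_n=(-1)^nF^{s_n}(\ell_n)/\delta$ and $\varphi_0=\varphi_N=0$. These vectors are bounded, and $w^\top\varphi_n=(-1)^n\xi_n$. Define

$$\theta_1=\theta^\circ+\delta y,\qquad \theta_{n+1}=\theta_n+\ell_n/\tau,\qquad z^n=z^\circ+\delta\,\Gamma^{-1}(\varphi_{n-1}+\varphi_n+\zeta_n).$$

Class $j$ vaccinates at low signals and changes action at each of the points $\theta_n+(-1)^{n+1}z_j^n/\sigma_j$. These points increase with $n$, since $\ell_n\to\infty$. The intended reopening set is

$$S^\circ=(-\infty,\theta_1]\cup[\theta_2,\theta_3]\cup\dots\cup[\theta_{N-1},\theta_N].$$

**Step 3: the conditions at the fronts.** We seek parameters for which $A(\theta_n)=\theta_n$ and every cutoff player is indifferent, with gains computed from $S^\circ$.

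At front $n$, use the coordinates $t=(-1)^{n+1}\tau(\theta-\theta_n)$ and $v=(-1)^{n+1}\tau(x-\theta_n)$. The adjacent restricted interval is $(0,\ell^-)$ and the adjacent reopened interval is $(-\ell^+,0)$. At an outer front one length is infinite, and the corresponding terms below are zero. Coverage has the form

$$a_i=\Phi(z_i^n-\nu_it)+e_i^-(t)-e_i^+(t)+\text{remainder}.$$

Here $e_i^-(t)$ is the probability that a class-$i$ signal lies above the neighboring cutoff near $\ell^-$. Likewise, $e_i^+(t)$ is the probability that it lies below the cutoff near $-\ell^+$. The remainder is at most $\mathbb P(|v|\ge2\ell_*-C\mid t)$ in absolute value.

The posterior of the class-$j$ cutoff player is within $O(1/\tau)$ of $\mathcal N(z_j^n/\nu_j,\nu_j^{-2})$ in total variation. Let $\mathbb E$ refer to the latter law. By (16), the expected remainder and the probability of $t\notin(-\ell^+,\ell^-)$ are both $o(\delta)$. Her expected gain is therefore

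$$H_j^\circ(z^n)+\sum_i\mathbb E\big[\bar\pi_{ji}(t)\,(e_i^-(t)-e_i^+(t))\big]+o(\delta).$$

In this formula, $\bar\pi_{ji}(t)=O(L)$ is the average of $\partial_i\pi_j^{s(t)}$ on the segment from $\Phi(z^n-\nu t)$ to $a$.

Weighting $\mathbb E$ by $e_i^-$ amounts to conditioning on a class-$i$ signal above $\ell^-+O(1)$. By Gaussian regression, $t-\ell^-\nu_i^2/(\nu_i^2+\nu_j^2)$ is then bounded in probability. So $t$ lies far from both ends of $(0,\ell^-)$, and both ends of the segment tend to $\mathbf 0$ in probability. By (15),

$$\mathbb E[\bar\pi_{ji}e_i^-]=(1+o(1))\,\partial_i\pi_j^-(\mathbf 0)\,\mathbb Ee_i^- .$$

Moreover, $\mathbb Ee_i^-=\Phi((z_{ij}+O(\delta)-\ell^-)/\varsigma_{ij})$. Dropping the $O(\delta)$ changes this by a factor $e^{O(\delta\ell_*)}=1+o(1)$. The same argument applies to $e_i^+$, with regime $+$ and limit $\mathbf 1$. Since $H^\circ(z^n)=-\Gamma(z^n-z^\circ)+O(\delta^2)$, the vector of expected gains at front $n$ is

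$$-\Gamma(z^n-z^\circ)-F^-(\ell^-)+F^+(\ell^+)+o(\delta)=-\delta\big(\zeta_n+o(1)\big).$$

By (16), we also have $A(\theta_n)=\vartheta(z^n)+o(\delta)$ and $\theta_n=\theta^\circ+\delta(y+n-1)+o(\delta)$. Hence

$$A(\theta_n)-\theta_n=\delta\big[(-1)^n(\xi_n-\xi_{n-1})+w^\top\zeta_n-(y+n-1)+o(1)\big].$$

After division by $\delta$, the required conditions are a continuous, uniformly $o(1)$ perturbation of (17). Inverting the linear part and applying Brouwer's theorem on the cube gives an exact solution.

**Step 4: verification.** Fix a large constant $R$. At distance more than $R/\tau$ from all fronts, $|A-\mathbf 1_{S^\circ}|\le2\Phi(C-R)$. All fronts equal $\theta^\circ+o(1)$, and $\theta^\circ\in[1/C,1-1/C]$. So at these points $A(\theta)-\theta$ is positive on $S^\circ$ and negative off it.

Within distance $R/\tau$ of a front, the derivative of $A-\theta$ in $t$ is

$$-\sum_im_i\nu_i\phi(z_i^\circ-\nu_it)+o(1)<0,$$

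and $A-\theta$ vanishes at $t=0$. Thus $S=S^\circ$.

A player whose signal is farther than $R/\tau$ from all fronts has her posterior mean in the same interval between fronts, at distance at least $R/(2\tau)$ from them. For large $R$, (4) and the bounds on the gains make her prescribed action strictly optimal.

Near a front, the expected gain as a function of $v\in[-R,R]$ differs by $o(1)$ in $C^1$ from

$$\int\pi_j^{s(t)}\big(\Phi(z^\circ-\nu t)\big)\,\nu_j\phi(\nu_j(v-t))\,dt .$$

This holds because the bounded gains differ by $o(1)$ locally uniformly in $t$, while the posterior densities and their $v$-derivatives differ by $o(1)$ in $L^1$. By Proposition 2, the displayed function has a single zero $z_j^\circ/\nu_j$. Its slope is at most $-1/C$ near that zero, and it is bounded away from zero on the rest of $[-R,R]$. The true expected gain therefore changes sign once, from positive to negative. By Step 3, it does so at the prescribed cutoff. ∎

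Fix a game that satisfies the first two hypotheses, and multiply all $\sigma_j$ by a growing factor. Then $\kappa\to0$, yet the number of equilibria tends to infinity. Thus the extension from switching strategies to all strategies, asserted at the end of the proof of [1, Prop. 3], does not carry over to these gains.

## V. Informational Epidemic Control

Call an equilibrium *safe* if the disease-free state of (2) is globally asymptotically stable for every $\theta$ at which the city reopens. The sufficient conditions in [1, Sec. V] use coverage averaged over $\theta$. Our definition uses the coverage that is realized.

For an irreducible multigroup SIS system, the disease-free state is globally asymptotically stable exactly when its linearization has no eigenvalue with positive real part [3]. After reopening, the linearization of (2) is $-\gamma$ times the identity plus a positive rank-one matrix of trace $\gamma\mathcal R(a)$, where

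$$\mathcal R(a)=\frac{\lambda}{\gamma\bar d}\sum_jm_jd_j^2\big(1-(1-\beta)a_j\big).$$

The criterion is therefore $\mathcal R(a)\le1$. With a single degree $d$, it reads $A\ge A_{\rm h}:=(1-\gamma/(\lambda d))/(1-\beta)$.

**Proposition 6.** *(i) A switching equilibrium $z$ is safe if and only if $\mathcal R(\Phi(z))\le1$.*

*(ii) Under Proposition 3(b), $\theta^*$ is strictly decreasing in $\mu$.*

*(iii) Assume a single degree and the hypotheses of Proposition 4(iii). Every equilibrium is safe if $\theta^*\ge A_{\rm h}+CL^{2-\varepsilon}$, and none is safe if $\theta^*<A_{\rm h}-CL^{2-\varepsilon}$.*

*Proof.* (i) On $S=(-\infty,\vartheta(z)]$, each $a_j$ attains its minimum $\Phi(z_j)$ at the right endpoint.

(ii) In the proof of Proposition 3(b), $\partial_\mu H=-\sigma^2D$. The implicit function theorem gives $d\theta^*/d\mu=-k/(1-k)$, and $0<k<1$.

(iii) Proposition 4(iii) bounds $A$ from below on $S$, which proves the first claim. For the second, the city reopens at $\theta_-$ with coverage $\theta_-\le\theta^*+CL^{2-\varepsilon}<A_{\rm h}$. ∎

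With a single degree, (i) says that safety means $\theta^*\ge A_{\rm h}$. In the setting of (ii), lowering the announced mean $\mu$ therefore raises both the least coverage at reopening and the reopening probability $\Phi(\sigma(\theta^*-\mu))$. Part (iii) gives a margin that protects the authority even when the equilibrium is not unique.

## VI. An Example: Short Horizons

We apply the results to the epidemic gains (3). Fix the population, the epidemic parameters, the prior and the ratios $\sigma_j/\tau$. Let $r=r_0/T$ and

$$K_j=r_0\lambda(1-\beta)d_j(1-\iota_j)\Theta(0).$$

Assume $\alpha K_j<c<K_j$ for all $j$. For any degree distribution, this holds when $r_0$ is large and $\alpha$ is then small. Fix $\tau_1>0$ such that $\kappa<1$ at $\tau=\tau_1$.

**Proposition 7.** *For every $\varepsilon\in(0,1)$ and integer $n$, the following hold for all sufficiently small $T$. The switching equilibrium is unique for every $\tau\ge\tau_1$. It is the only equilibrium if $\tau_1\le\tau\le T^{-2+\varepsilon}$. There are at least $n$ equilibria if $\tau\ge T^{-2-\varepsilon}$.*

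*Proof.* By smooth dependence on parameters,

$$\pi_j^s=r_0\dot\Delta_j(0)-c+\tfrac12r_0T\ddot\Delta_j(0)+O(T^2)$$

in $C^2$ as a function of $a$. By (5), $r_0\dot\Delta_j(0)=\alpha^sK_j$. The term $\ddot\Delta_j(0)$ depends on $a$ only through $\dot\Theta(0)$, which is affine in $a$ with $\partial_i\dot\Theta(0)=-m_id_i\dot\Delta_i(0)/\bar d$. Hence

$$\partial_i\pi_j^s=-\frac{T}{2\bar d}(\alpha^s)^2\lambda(1-\beta)K_j\,m_id_i^2(1-\iota_i)+O(T^2),\qquad \partial_i\partial_l\pi_j^s=O(T^2).$$

So (4) holds, $L$ is of exact order $T$, and $\Lambda$-boundedness and (15) hold with fixed constants. Apply Proposition 3(a), and then Propositions 4(ii) and 5 with $\varepsilon/2$ in place of $\varepsilon$. ∎

## VII. Conclusion

We have extended the uniqueness theorem of [1] to coverage-dependent gains that satisfy (4). For aggregative gains, the original condition still gives a unique switching equilibrium, however strong free riding is. For bounded games with slack in (1) and weak, nondegenerate free riding, uniqueness among all strategies breaks down at noise of size $L^{2+o(1)}$.

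Two questions remain open here. We have not determined whether (1) alone gives a unique switching equilibrium for the gains (3) with several degrees and large $L$. We have also not identified the lower-order factor in the critical noise level.

## References

[1] S. Liu and Q. Zhu, "EPROACH: A population vaccination game for strategic information design to enable responsible COVID reopening," arXiv:2110.06881, 2021.

[2] R. Pastor-Satorras and A. Vespignani, "Epidemic spreading in scale-free networks," *Phys. Rev. Lett.*, vol. 86, 2001.

[3] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, 1976.

[4] C. T. Bauch and D. J. D. Earn, "Vaccination and the theory of games," *Proc. Natl. Acad. Sci.*, vol. 101, 2004.

[5] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, vol. 61, 1993.

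[6] D. M. Frankel, S. Morris, and A. Pauzner, "Equilibrium selection in global games with strategic complementarities," *J. Econ. Theory*, vol. 108, 2003.

[7] C. Hellwig, "Public information, private information, and the multiplicity of equilibria in coordination games," *J. Econ. Theory*, vol. 107, 2002.

[8] S. Morris and H. S. Shin, "Coordination risk and the price of debt," *Eur. Econ. Rev.*, vol. 48, 2004.

[9] S. Morris and H. S. Shin, "Global games: Theory and applications," in *Advances in Economics and Econometrics*, Cambridge Univ. Press, 2003.

[10] I. Goldstein and A. Pauzner, "Demand-deposit contracts and the probability of bank runs," *J. Finance*, vol. 60, 2005.

[11] L. Karp, I. H. Lee, and R. Mason, "A global game with strategic substitutes and complements," *Games Econ. Behav.*, vol. 60, 2007.

[12] S. Bunsupha and S. Ahuja, "Competing to coordinate: Crowding out in coordination games," working paper, 2018.

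[13] E. Hoffmann and T. Sabarwal, "Monotone global games," MPRA Paper 88688, 2018.

[14] R. Harrison and P. Jara-Moroni, "Global games with strategic substitutes," *Int. Econ. Rev.*, vol. 62, 2021.

[15] D. Golden, "Low-rank payoffs and limit uniqueness in global games," arXiv:2607.23360, 2026.

[16] G. Lukyanov and Y. Yosifov, "Defense feedback and global-game selection," arXiv:2610.00323, 2026.

[17] S. Athey, "Single crossing properties and the existence of pure strategy equilibria in games of incomplete information," *Econometrica*, vol. 69, 2001.

[18] L. Mathevet, "A contraction principle for finite global games," *Econ. Theory*, vol. 42, 2010.

[19] J. Milnor, *Topology from the Differentiable Viewpoint*, Univ. Press of Virginia, 1965.

[20] J. Carr and R. L. Pego, "Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$," *Comm. Pure Appl. Math.*, vol. 42, 1989.

[21] S. Amari, "Dynamics of pattern formation in lateral-inhibition type neural fields," *Biol. Cybern.*, vol. 27, 1977.
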